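# Gaussian process nonparametric tensor estimator: a short proof of its minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the convergence rate of the Gaussian process tensor estimator of Kanagawa, Suzuki, Kobayashi, Shimizu and Tagami (2016). The original analysis combines a PAC-Bayesian inequality with small ball probability theorems for Gaussian processes. We replace those theorems by a computation of means and variances in $\mathbb{R}^n$. The argument is self-contained, removes the assumption on the supremum norm of the prior, and improves the dependence on the norm of the true factors. The bound for the misspecified setting follows from the same inequality. We also derive the minimax lower bound from an explicit hypercube.

## 1. Introduction

Many regression problems involve several inputs that act on the response jointly, such as a customer, a product and a context. A low rank tensor model describes the interaction by a short sum of products, with one factor for each input. Signoretto et al. (2013) made this model nonparametric by taking the factors from reproducing kernel Hilbert spaces (RKHSs).

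Kanagawa et al. (2016) studied the Bayes estimator that places a scaled Gaussian process prior on every factor. Their main theorem bounds its risk by the sum of the rates for the individual factors, with no strong convexity condition on the design. As they describe it, the proof uses the PAC-Bayesian inequality of Dalalyan & Tsybakov (2008) and the theorems relating metric entropy to Gaussian small ball probabilities (Kuelbs & Li, 1993; Li & Shao, 2001). They also assume that the prior gives enough mass to a supremum norm ball. Such a condition is natural, because the error in one factor is multiplied by all the other factors.

In this paper, we show that no small ball probability is needed. We apply the PAC-Bayesian inequality with a measure under which the factors are independent and have the true factors as their means. The tensor then has the correct mean, and its variance is explicit. It suffices to control the variance of each factor at each design point, so no supremum of a random function appears. The variances and the Kullback–Leibler divergence are controlled by one log-determinant, which we estimate by comparing volumes.

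The main theorem is Theorem 1 below. We prove every step, including the PAC-Bayesian inequality, from textbook facts. We also recover the other two theorems in the main text of Kanagawa et al. (2016).

## 2. Problem formulation

We observe $(x_i,y_i)$ for $i=1,\dots,n$, where $x_i=(x_i^{(1)},\dots,x_i^{(K)})\in\mathcal X_1\times\dots\times\mathcal X_K$ and

$$
y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x)=\sum_{r=1}^{d^*}\prod_{k=1}^K f^*_{r,k}(x^{(k)}).
$$

The noise variables are i.i.d. Except in the lower bound, the inputs are fixed and $\mathrm E$ applied to the risk denotes expectation over the noise. The loss is $\|\hat f-f^*\|_n^2$, where $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$. A function on $\mathcal X_k$ is evaluated at $x_i$ through the coordinate $x_i^{(k)}$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The least number of balls of radius $\varepsilon$ that cover a set $B$ is $N(B,\varepsilon,\|\cdot\|)$.

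## 3. Estimation of the nonlinear tensor model

### 3.1. The prior distribution

For each $(r,k)$, fix a kernel $\mathsf k_{r,k}$ on $\mathcal X_k$, with RKHS $\mathcal H_{r,k}$ and unit ball $\mathcal B_{r,k}$. Fix $0<\xi<1$ and put $\kappa=\xi(1-\xi)$. The prior $\Pi$ is generated as follows.

1. Draw a rank $d\in\{1,\dots,d_{\max}\}$ with probability $\pi(d)\propto\xi^d$.
2. Independently for $r\le d$ and $k\le K$, draw $\lambda_{r,k}$ from the density $e^{-\lambda}$ on $(0,\infty)$. Then draw a centered Gaussian process $f_{r,k}$ with covariance $\mathsf k_{r,k}/\lambda_{r,k}$.
3. Set $f=\sum_{r\le d}\prod_k f_{r,k}$.

Summing the geometric series gives

$$
\pi(d)\ge \xi^{d-1}(1-\xi)\ge\kappa^d. \tag{1}
$$

### 3.2. The posterior distribution and its mean

For a temperature $\beta>0$, the posterior has density proportional to $\exp\{-\beta^{-1}\sum_i(y_i-f(x_i))^2\}$ with respect to $\Pi$. The estimator $\hat f$ is the posterior mean of $f$. This is exactly the estimator of Kanagawa et al. (2016).

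## 4. Convergence rate analysis

This section states the two upper bounds and the lower bound. Complete proofs are in the appendices.

### 4.1. Upper bound in the correctly specified setting

We begin with the noise.

**Assumption 1.** *We have $\mathrm E\epsilon_1=0$ and $\mathrm E\epsilon_1^2<\infty$. Let $P_\epsilon$ be the law of $\epsilon_1$, and let $m_\epsilon(z)=\mathrm E[\epsilon_1 1\{\epsilon_1>z\}]$. There is a bounded function $g_\epsilon\ge0$ with $m_\epsilon(z)\,\mathrm dz=g_\epsilon(z)\,P_\epsilon(\mathrm dz)$.*

For $N(0,\sigma^2)$ noise, $g_\epsilon=\sigma^2$. The next condition limits the complexity of the RKHSs.

**Assumption 2.** *There are $C_0>0$ and $0<s_{r,k}<1$ such that, for all $r,k$,*

$$
\log N(\mathcal B_{r,k},\varepsilon,\|\cdot\|_n)\le C_0\,\varepsilon^{-2s_{r,k}}\quad(\varepsilon>0),\qquad \sup_x \mathsf k_{r,k}(x,x)\le1 .
$$

The bound on the kernel implies $\|h\|_\infty\le\|h\|_{\mathcal H_{r,k}}$. The last condition concerns the true function.

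**Assumption 3.** *We have $1\le d^*\le d_{\max}$, and $\|f^*_{r,k}\|_{\mathcal H_{r,k}}\le R$ for all $r\le d^*$ and $k\le K$.*

These are Assumptions 1, 2 and 4 of Kanagawa et al. (2016). Their Assumption 3, on the prior mass of $\{\|f\|_\infty\le1\}$, is not needed.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and let $\beta\ge4\|g_\epsilon\|_\infty$. There is a constant $C$, depending only on $\beta$, $C_0$ and $\min_{r,k}s_{r,k}(1-s_{r,k})$, such that*

$$
\mathrm E\|\hat f-f^*\|_n^2\le C\Bigg\{\sum_{r=1}^{d^*}\sum_{k=1}^K(2R^2\vee1)^{\frac{Ks_{r,k}}{1+s_{r,k}}}\,n^{-\frac1{1+s_{r,k}}}+\frac{d^*}n\log\frac1\kappa\Bigg\}. \tag{2}
$$

*In particular, for $K\ge2$,*

$$
\mathrm E\|\hat f-f^*\|_n^2\le C\Bigg\{(3R\vee1)^{2(K-1)}\sum_{r=1}^{d^*}\sum_{k=1}^K n^{-\frac1{1+s_{r,k}}}+\frac{d^*}n\log\frac1\kappa\Bigg\}. \tag{3}
$$

Appendices A and B contain the proof. Inequality (3) is Theorem 1 of Kanagawa et al. (2016).

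For $K=1$, where there is no product, (2) gives (3) with a constant that also depends on $R$. The original statement has to be read in this way when $K=1$: Appendix D shows that no estimator satisfies it uniformly in $R$.

### 4.2. Upper bound in the misspecified setting

The true factors may lie outside the RKHSs. For $0<\theta\le1$, define the interpolation norm

$$
\|f\|_{\theta,\infty,\mathcal H}=\sup_{t>0}\,t^{-\theta}\inf_{h\in\mathcal H}\{\|f-h\|_\infty+t\|h\|_{\mathcal H}\}.
$$

**Assumption 4.** *We have $1\le d^*\le d_{\max}$, and $\|f^*_{r,k}\|_{\theta,\infty,\mathcal H_{r,k}}\le R$ for all $r\le d^*$ and $k\le K$.*

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $\beta\ge4\|g_\epsilon\|_\infty$. Put $q=2(K-1)\vee\max_{r,k}(2s_{r,k}/\theta)$. With $C$ depending on the same quantities as in Theorem 1,*

$$
\mathrm E\|\hat f-f^*\|_n^2\le CK(R+2)^q\Bigg[\sum_{r=1}^{d^*}\Big(\sum_{k=1}^K n^{-\frac1{1+s_{r,k}/\theta}}\Big)^{1/2}\Bigg]^2+\frac{\beta d^*}n\log\frac1\kappa .
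$$

The proof is in Appendix B. This implies Theorem 2 of Kanagawa et al. (2016), where the base of the power $q$ is $R+2(R\vee1)^{\max_{r,k}(1-s_{r,k})/\theta}\ge R+2$. Their supremum norm condition (their Assumption 6) is not needed.

### 4.3. Minimax lower bound

We adopt the random design of Kanagawa et al. (2016, Section 4.3). The inputs are i.i.d. from $P$, and the noise is $N(0,\sigma^2)$ and independent of them. Each $x^{(k)}$ consists of $d^*$ blocks $x_{(1,k)},\dots,x_{(d^*,k)}$, and all $d^*K$ blocks are independent under $P$. Functions in $\mathcal H_{r,k}$ depend only on $x_{(r,k)}$. The spaces $\mathcal X_k$ are compact metric spaces, and the kernels are continuous and bounded by one.

**Assumption 5.** *There are $0<s<1$ and $a,b,\varepsilon_0,c_1>0$ such that, for all $r,k$,*

$$
a\varepsilon^{-2s}\le\log N(\mathcal B_{r,k},\varepsilon,L_2(P))\le b\varepsilon^{-2s}\qquad(0<\varepsilon\le\varepsilon_0),
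$$

*and $\mathcal B_{r,k}$ contains a function whose $L_2(P)$ norm is at least $c_1$.*

This is their Assumption 7 with the implicit constants written out.

**Theorem 3.** *Let Assumption 5 hold, and let $R\ge(1+c_1)/c_1$. There is $C_1>0$, independent of $d^*$, $K$ and $n$, such that*

$$
\inf_{\tilde f}\ \sup_{f^*}\ \mathrm E\|\tilde f-f^*\|^2_{L_2(P)}\ge C_1d^*Kn^{-\frac1{1+s}} .
$$

*Here $\tilde f$ ranges over all estimators, and $f^*$ over all $\sum_{r\le d^*}\prod_kf^*_{r,k}$ with $\|f^*_{r,k}\|_{\mathcal H_{r,k}}\le R$.*

This is their Theorem 4, and it is proved in Appendix C. As in their paper, the upper bound uses the empirical norm and the lower bound uses the population norm. Minimax optimality refers to the agreement of the two rates for fixed $K$ and $R$.

## 5. Related work

We now identify the source of each ingredient and compare the arguments.

The estimator and the original forms of all three theorems are due to Kanagawa et al. (2016). Their analysis is close to that of Suzuki (2012), who combined PAC-Bayesian bounds with Gaussian concentration functions for additive models. Suzuki (2015) treated linear tensors, Imaizumi & Hayashi (2016) treated tensor-valued inputs, and Suzuki et al. (2016) analyzed alternating minimization. These works concern other models or estimators, and we know of no later proof of (3). Our comparison with the original proof relies on its description in the main text of that paper.

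Lemma A.1 and its proof are due to Dalalyan & Tsybakov (2008, Theorem 1), who extended an argument of Leung & Barron (2006). We include a condensed proof for completeness.

For a single Gaussian process, it is known that a Gaussian comparison measure centered at an RKHS function yields a squared norm plus a log-determinant (Kakade et al., 2005; Seeger et al., 2008). Lemma A.3 adapts this device to a random scale. Flynn (2025) uses related log-determinants in localized PAC-Bayesian bounds to obtain optimal rates for one Gaussian process with a tuned scale. That paper also discusses the standard comparison of effective dimension with the log-determinant, which we use in Lemma A.3. Alquier & Ridgway (2020) use factorized Gaussian comparison measures for matrix completion.

The volume comparison in Lemma A.2 is classical (see Carl & Stephani, 1990), as is the formula for the variance of a product of independent variables. The lower bound follows Assouad's method (see Tsybakov, 2009, Chapter 2), whereas the original uses the method of Yang & Barron (1999).

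Our contribution is to combine these devices for the tensor model. One comparison measure controls both the average variance of a factor and its largest pointwise variance. These two quantities replace small balls in the empirical norm and in the supremum norm.

## 6. Conclusion and discussion

We derived the convergence rate of the Gaussian process tensor estimator from an integration by parts, a volume comparison and a second moment computation. The proof covers the correctly specified and misspecified settings under fewer assumptions than the original.

The argument relies on the model being multilinear in independent factors. It would be interesting to apply it to other tensor networks, and to find an equally short upper bound in the population norm.

---

## Appendix A. Auxiliary lemmas

### A.1. The PAC-Bayesian inequality

**Lemma A.1** (Dalalyan & Tsybakov, 2008). *Let $\Pi$ be a probability measure on a parameter space, and let $F$ be a measurable map from that space to $\mathbb R^n$. Let $y=F^*+\epsilon$ with $F^*\in\mathbb R^n$, and let $\hat F$ be the mean of $F$ under $\Pi_y\propto e^{-|y-F|^2/\beta}\,\Pi$. If Assumption 1 holds and $\beta\ge4\|g_\epsilon\|_\infty$, then every probability measure $\rho$ satisfies*

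$$
\mathrm E|\hat F-F^*|^2\le\int|F-F^*|^2\,\mathrm d\rho+\beta\,\mathrm{KL}(\rho\|\Pi). \tag{4}
$$

*Proof.* Let $B$ denote the right side of (4), which we may assume is finite. Let $v_i$ be the variance of $F_i$ under $\Pi_y$. Jensen's inequality, applied first under $\Pi_y$ and then under $\rho$, gives

$$
\int|y-F|^2\,\mathrm d\Pi_y\le-\beta\log\int e^{-|y-F|^2/\beta}\,\mathrm d\Pi\le\int|y-F|^2\,\mathrm d\rho+\beta\,\mathrm{KL}(\rho\|\Pi).
$$

The left side equals $|y-\hat F|^2+\sum_iv_i$. Taking expectations, we obtain

$$
\mathrm E|y-\hat F|^2+\sum_i\mathrm Ev_i\le \mathrm E|\epsilon|^2+B. \tag{5}
$$

In particular, $\hat F$ is square integrable.

For a nondecreasing $C^1$ function $\varphi$, Tonelli's theorem on each half-line and Assumption 1 give

$$
\mathrm E[\epsilon_1\varphi(\epsilon_1)]=\mathrm E\Big[\epsilon_1\int_0^{\epsilon_1}\varphi'(z)\,\mathrm dz\Big]=\int m_\epsilon(z)\varphi'(z)\,\mathrm dz\le\|g_\epsilon\|_\infty\,\mathrm E\varphi'(\epsilon_1).
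$$

Differentiation under the integral gives $\partial\hat F_i/\partial y_i=2v_i/\beta\ge0$. This is justified because any polynomial in $F$ times $e^{-|y-F|^2/\beta}$ is bounded, locally uniformly in $y$. Conditioning on the other noise variables, we conclude that $2\mathrm E[\epsilon_i\hat F_i]\le\mathrm Ev_i$. Together with (5), this yields

$$
\mathrm E|\hat F-F^*|^2=\mathrm E|y-\hat F|^2+2\sum_i\mathrm E[\epsilon_i\hat F_i]-\mathrm E|\epsilon|^2\le B.\qquad\square
$$

### A.2. A single factor

Fix $(r,k)$ and drop it from the notation. Let $G=(\mathsf k(x_i,x_j))_{i,j}$ be the Gram matrix, which may be singular. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $G/n$.

The evaluation map $T:h\mapsto(h(x_i))_{i\le n}$ satisfies $TT^*=G$. Its singular value decomposition therefore gives

$$
T\mathcal B=\{G^{1/2}w:\ |w|\le1\}. \tag{6}
$$

Let $\nu$ be the law of $(\lambda,w)$, where $\lambda$ has density $e^{-\lambda}$ and $w\mid\lambda\sim N(0,I_n/\lambda)$. Under $\nu$, the vector $G^{1/2}w$ has the prior law of the factor at the design points. For $u>0$, put

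$$
\gamma(u)=\log\det\Big(I+\frac G{nu}\Big)=\sum_j\log\Big(1+\frac{\mu_j}u\Big).
$$

**Lemma A.2.** *Under Assumption 2, $\gamma(u)\le\dfrac{8C_0}{s(1-s)}\,u^{-s}$.*

*Proof.* Let $J(v)=\#\{j:\mu_j\ge v\}$. By (6), the ellipsoid $n^{-1/2}T\mathcal B$ contains a $J(v)$-dimensional ball of radius $\sqrt v$. By comparison of volumes, covering this ball requires at least $e^{J(v)}$ balls of radius $\sqrt v/e$. Hence $J(v)\le C_0e^{2s}v^{-s}\le8C_0v^{-s}$, and

$$
\gamma(u)=\int_0^\infty\frac{J(v)}{u+v}\,\mathrm dv\le8C_0\int_0^\infty\frac{v^{-s}}{u\vee v}\,\mathrm dv=\frac{8C_0}{s(1-s)}\,u^{-s}.\qquad\square
$$

**Lemma A.3.** *Let $h\in\mathcal H$ and $u,\tau>0$, and put $L=nu/\tau$. There is a law $\rho$ of $(\lambda,w)$ under which $Z=G^{1/2}w$ has mean $Th$, and*

$$
\max_i\operatorname{Var}Z_i\le\tau,\qquad\sum_i\operatorname{Var}Z_i\le\tau\gamma(u),
$$

$$
\mathrm{KL}(\rho\|\nu)\le\tfrac12\gamma(u)+L(\|h\|_{\mathcal H}^2+2)+\log(1/L).
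$$

*Proof.* By (6), $Th=G^{1/2}w_h$ for some $w_h$ with $|w_h|\le\|h\|_{\mathcal H}$. Put $D=(I+G/(nu))^{-1}$, and define $\rho$ by

$$
\lambda\sim\text{Uniform}[L,2L],\qquad w\mid\lambda\sim N(w_h,\,D/\lambda).
$$

The conditional mean of $Z$ is $Th$ for every $\lambda$. Consequently,

$$
\operatorname{Cov}Z\preceq GD/L=\tau\,G(nuI+G)^{-1}.
$$

The last matrix has eigenvalues $\tau\mu_j/(u+\mu_j)\le\tau\min\{1,\log(1+\mu_j/u)\}$. This proves both variance bounds.

The chain rule and the formula for the divergence between Gaussian laws give

$$
\mathrm{KL}(\rho\|\nu)=\log\frac1L+\mathrm E_\rho\lambda+\frac12\Big(|w_h|^2\,\mathrm E_\rho\lambda+\operatorname{tr}D-n-\log\det D\Big).
$$

The claim follows from $\mathrm E_\rho\lambda\le2L$, $\operatorname{tr}D\le n$ and $-\log\det D=\gamma(u)$. $\square$

## Appendix B. Proofs of the upper bounds

Both upper bounds follow from one inequality. Put

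$$
c=\max_{r,k}\frac{4(1+\beta)C_0+\beta}{s_{r,k}(1-s_{r,k})}.
$$

**Theorem B.1.** *Let Assumptions 1 and 2 hold, and let $\beta\ge4\|g_\epsilon\|_\infty$. Let $1\le d\le d_{\max}$ and $M\ge1$. Let $h=\sum_{r\le d}\prod_kh_{r,k}$, where $h_{r,k}\in\mathcal H_{r,k}$ and $\|h_{r,k}\|_\infty^2\le M-\frac12$. Then, for any numbers $u_{r,k}>0$,*

$$
\begin{aligned}
\mathrm E\|\hat f-f^*\|_n^2\le{}&\|h-f^*\|_n^2+\frac{\beta d}n\log\frac1\kappa\\
&+\sum_{r=1}^d\sum_{k=1}^K\Big[2\beta M^{K-1}u_{r,k}\big(\|h_{r,k}\|^2_{\mathcal H_{r,k}}+2\big)+\frac cn\,u_{r,k}^{-s_{r,k}}\Big].
\end{aligned} \tag{7}
$$

*Proof.* The likelihood and the loss involve only values at the design points. We may therefore use as parameters the rank and the pairs $(\lambda_{r,k},w_{r,k})$. Given the rank, these pairs are independent with law $\nu$ under the prior. We apply Lemma A.1 with

$$
F_i=\sum_r\prod_kZ_{r,k,i},\qquad Z_{r,k}=G_{r,k}^{1/2}w_{r,k}.
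$$

Let $\rho$ fix the rank at $d$ and draw the pairs independently from the laws of Lemma A.3, with $h_{r,k}$, $u_{r,k}$ and $\tau=\frac12M^{1-K}\le\frac12$.

Write $v_{r,k,i}=\operatorname{Var}_\rho Z_{r,k,i}$, so that $h_{r,k}(x_i)^2+v_{r,k,i}\le M$. By independence, $\mathrm E_\rho F_i=h(x_i)$ and

$$
\operatorname{Var}_\rho F_i=\sum_r\Big[\prod_k\big(h_{r,k}(x_i)^2+v_{r,k,i}\big)-\prod_kh_{r,k}(x_i)^2\Big]\le M^{K-1}\sum_{r,k}v_{r,k,i}.
$$

The inequality follows by changing one factor at a time. Summing over $i$ and using $M^{K-1}\tau=\frac12$, we obtain

$$
\int|F-F^*|^2\,\mathrm d\rho\le n\|h-f^*\|_n^2+\frac12\sum_{r,k}\gamma_{r,k}(u_{r,k}).
$$

Divergences add over independent components. With $L_{r,k}=2nM^{K-1}u_{r,k}$, Lemma A.3 and (1) give

$$
\mathrm{KL}(\rho\|\Pi)\le d\log\frac1\kappa+\sum_{r,k}\Big[\frac12\gamma_{r,k}(u_{r,k})+L_{r,k}\big(\|h_{r,k}\|_{\mathcal H_{r,k}}^2+2\big)+\log\frac1{L_{r,k}}\Big].
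$$

For each factor, $\log(1/L)\le\log(1/u)\le u^{-s}/s$. Insert these bounds in (4), apply Lemma A.2, and divide by $n$. $\square$

**Proof of Theorem 1.** In Theorem B.1, take

$$
d=d^*,\qquad h_{r,k}=f^*_{r,k},\qquad M=2R^2\vee1,\qquad u_{r,k}=(nM^K)^{-1/(1+s_{r,k})}.
$$

Then $R^2\le M-\frac12$ and $R^2+2\le3M$. For each factor,

$$
M^Ku=u^{-s}/n=M^{\frac{Ks}{1+s}}\,n^{-\frac1{1+s}}.
$$

Thus (7) gives (2) with $C=6\beta+c$. If $K\ge2$, then $Ks/(1+s)\le K/2\le K-1$. Since $1\le M\le(3R\vee1)^2$, inequality (3) follows. $\square$

**Proof of Theorem 2.** Taking $t=1$ in the interpolation norm shows that $\|f^*_{r,k}\|_\infty\le R$. For each factor, with indices suppressed, define $\delta>0$ and $t$ by

$$
\delta^2=n^{-1/(1+s/\theta)},\qquad t=\big(\delta/(R+1)\big)^{1/\theta}.
$$

Then $t\le\delta\le1$ and $Rt^\theta<\delta$. By Assumption 4, there is $h_{r,k}$ with

$$
\|f^*_{r,k}-h_{r,k}\|_\infty+t\,\|h_{r,k}\|_{\mathcal H_{r,k}}\le\delta .
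$$

In particular, $\|h_{r,k}\|_\infty\le R+1$. Apply Theorem B.1 with $d=d^*$, $M=(R+2)^2$ and $u=t^2$. We have

$$
u\big(\|h_{r,k}\|_{\mathcal H_{r,k}}^2+2\big)\le3\delta^2,\qquad u^{-s}/n=(R+1)^{2s/\theta}\delta^2 .
$$

Put $\Delta=\sum_r(\sum_k\delta_{r,k}^2)^{1/2}$. Since $\sum_{r,k}\delta_{r,k}^2\le\Delta^2$, the double sum in (7) is at most $(6\beta+c)(R+2)^q\Delta^2$. Changing one factor at a time and using the Cauchy–Schwarz inequality gives

$$
\|h-f^*\|_n\le(R+1)^{K-1}\sum_{r,k}\delta_{r,k}\le(R+1)^{K-1}\sqrt K\,\Delta .
$$

The theorem follows with $C=1+6\beta+c$. $\square$

## Appendix C. Proof of Theorem 3

In this appendix, unlabeled norms and inner products are those of $L_2(P)$.

**Step 1: eigenvalues.** Fix $(r,k)$. The embedding of $\mathcal H$ in $L_2(P)$ is compact, since its covering numbers $N(\varepsilon)=N(\mathcal B,\varepsilon,L_2(P))$ are finite. Let $\mu_1\ge\mu_2\ge\cdots$ now denote its squared singular values, so that $\mathcal B$ is an ellipsoid with semiaxes $\sqrt{\mu_j}$. For $\mu_j>0$, the corresponding directions $\phi_j$ are orthonormal in $L_2(P)$ and orthogonal in $\mathcal H$, with $\|\phi_j\|_{\mathcal H}^2=1/\mu_j$. Assumption 5 gives $\mu_1\ge c_1^2$.

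We claim that there is $c_2=c_2(a,b,s,\varepsilon_0)>0$ such that

$$
\mu_{m+2}\ge c_2m^{-1/s}\qquad(m\ge1). \tag{8}
$$

Choose $Q\ge2$ with $bQ^{-2s}\le a4^{-s}/2$. Suppose that $\mu_{m+2}\le\varepsilon^2$ and $Q\varepsilon\le\varepsilon_0$. Every point of $\mathcal B$ is then within $\varepsilon$ of its projection on the first $m+1$ axes. A ball of radius $Q\varepsilon$ in $\mathbb R^{m+1}$ is covered by at most $(1+2Q)^{m+1}$ balls of radius $\varepsilon$. Hence $N(2\varepsilon)\le N(Q\varepsilon)(1+2Q)^{m+1}$, and Assumption 5 yields

$$
\tfrac12a4^{-s}\varepsilon^{-2s}\le2m\log(1+2Q).
$$

For small enough $c_2$, the choice $\varepsilon^2=c_2m^{-1/s}$ satisfies $Q\varepsilon\le\varepsilon_0$ and violates this inequality. This proves (8).

**Step 2: a hypercube.** Set

$$
m=\lceil n^{s/(1+s)}\rceil,\qquad A=(1+c_1)^K,\qquad \eta=\min\Big\{\frac{c_1}2,\ \frac{c_2}{2^{1+1/s}c_1},\ \frac{\sigma^2}4\Big\},\qquad\delta^2=\frac\eta{nA}.
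$$

We have $m\le n$, $m^{1+1/s}\le2^{1+1/s}n$ and $A\ge1\vee c_1K$. Therefore

$$
2Km\delta^2\le1,\qquad m\delta^2/\mu_{m+2}\le1/c_1. \tag{9}
$$

For each $(r,k)$, choose orthonormal mean-zero functions $e_{r,k,1},\dots,e_{r,k,m}$ in the $(m+1)$-dimensional span of $\phi_{r,k,2},\dots,\phi_{r,k,m+2}$. For $\omega\in\{-1,1\}^{d^*\times K\times m}$, define

$$
g^\omega_{r,k}=\sqrt{1-m\delta^2}\,\phi_{r,k,1}+\delta\sum_{j=1}^m\omega_{r,k,j}\,e_{r,k,j},\qquad f_\omega=\sum_{r=1}^{d^*}\prod_{k=1}^K\big(\sqrt{1+c_1}\,g^\omega_{r,k}\big).
$$

By (9), each factor of $f_\omega$ has squared RKHS norm at most $(1+c_1)(c_1^{-2}+c_1^{-1})\le R^2$. So every $f_\omega$ belongs to the class.

Let $H_{r,k}$ be the Hamming distance between $\omega$ and $\omega'$ in block $(r,k)$, and let $H(\omega,\omega')=\sum_{r,k}H_{r,k}$. Then $\|g^\omega_{r,k}\|=1$ and $\langle g^\omega_{r,k},g^{\omega'}_{r,k}\rangle=1-2\delta^2H_{r,k}$. The mean of $g_{r,k}^\omega$ does not depend on $\omega$, so the $d^*$ summands of $f_\omega-f_{\omega'}$ are centered and independent. Consequently,

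$$
\|f_\omega-f_{\omega'}\|^2=2A\sum_r\Big[1-\prod_k(1-2\delta^2H_{r,k})\Big].
$$

If $z_k\ge0$ and $z=\sum_kz_k\le1$, then $z/2\le1-e^{-z}\le1-\prod_k(1-z_k)\le z$. By (9), this applies to $z_k=2\delta^2H_{r,k}$ and gives

$$
\frac{2\eta}nH(\omega,\omega')\le\|f_\omega-f_{\omega'}\|^2\le\frac{4\eta}nH(\omega,\omega'). \tag{10}
$$

**Step 3: testing each sign.** If $H(\omega,\omega')=1$, the two laws of the sample have divergence $n\|f_\omega-f_{\omega'}\|^2/(2\sigma^2)\le\frac12$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12$. The two error probabilities of any test between them therefore sum to at least $\frac12$. Averaging over uniform $\omega$, any estimator $\hat\omega$ gets each sign wrong with probability at least $\frac14$.

Given $\tilde f$, let $\hat\omega$ minimize $\|\tilde f-f_{\hat\omega}\|$. Then $\|\tilde f-f_\omega\|\ge\frac12\|f_{\hat\omega}-f_\omega\|$. By (10), the risk of $\tilde f$ averaged over $\omega$ is at least

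$$
\frac\eta{2n}\cdot\frac{d^*Km}4\ge\frac\eta8\,d^*K\,n^{-\frac1{1+s}}.\qquad\square
$$

## Appendix D. Dependence on $R$ when $K=1$

Take $K=d^*=1$, $\mathcal X_1=\{1,\dots,n\}$, $x_i=i$, standard Gaussian noise and $\beta=4$. Let $\mathsf k(i,j)=1\{i=j\}/(4n)$.

The RKHS unit ball is a $\|\cdot\|_n$-ball of radius $1/(2n)$. Its metric entropy is at most $n\log(1+1/(n\varepsilon))\le1/\varepsilon$, so Assumption 2 holds with $C_0=1$ and $s=\frac12$. By Markov's inequality, the Gaussian process satisfies $\|f\|_\infty\le1$ with probability at least $\frac34$. Thus the noise and kernel assumptions of Kanagawa et al. (2016) hold with constants independent of $n$.

Every $f^*\in\mathbb R^n$ satisfies Assumption 3 for some $R$. Under the prior $N(0,vI)$, the Bayes risk in $\|\cdot\|_n^2$ is $v/(1+v)$. Letting $v\to\infty$ shows that every estimator has supremum risk at least $1$ over $\mathbb R^n$.

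For $K=1$, however, the expression in braces in (3) contains no $R$ and tends to zero as $n\to\infty$. The constant must therefore depend on $R$ in this case, and (2) supplies that dependence explicitly.
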